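\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\clA}{\mathcal A}
\newcommand{\clC}{\mathcal C}
\newcommand{\clF}{\mathcal F}
\newcommand{\clH}{\mathcal H}
\newcommand{\clJ}{\mathcal J}
\newcommand{\clL}{\mathcal L}
\newcommand{\clR}{\mathcal R}
\newcommand{\clT}{\mathcal T}
\newcommand{\fkC}{\mathfrak C}
\newcommand{\fkK}{\mathfrak K}
\newcommand{\fkS}{\mathfrak S}
\newcommand{\rmd}{\,\mathrm d}
\newcommand{\rme}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}
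\title[The cost of uncertain parameters in parabolic tracking]{The cost of uncertain parameters in parabolic tracking under small measurement errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Finite-horizon linear-quadratic tracking is studied for parabolic systems with finitely many inputs and an unknown parameter. The state is measured up to a bounded error of known size~$\eps$. A causal feedback is judged by its regret, that is, its excess cost over the optimum for the true parameter. For every uniformly analytic family of semigroups of angle~$\pi/(2\beta)$, a feedback with memory, built from a sufficiently fine training ensemble, has regret~$O(|\log\eps|^{-1/\beta})$ for all parameters. The uncertainty need not be small, and the exponent is optimal in this class. For a convection-diffusion-reaction equation with an unknown continuous scalar diffusion coefficient, indicator actuators, and zero initial state, the limit of~$|\log\eps|$ times the least possible regret is computed, in the mean and, for compact sets of coefficients, in the worst case. It is expressed through the variance of the initial optimal input, conditioned on the coefficient in geodesic neighborhoods of the actuator boundaries.
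\end{abstract}
\maketitle

\section{Introduction}
We consider linear control systems
\begin{equation}\label{eq:sys}
\dot y=\clA_\sigma y+Bu,\qquad y(0)=y_\circ,
\end{equation}
on a finite interval~$[0,T]$. The state belongs to a real separable Hilbert space~$H$, the input to~$U=\bbR^m$, the operator~$B$ is bounded, and~$\clA_\sigma$ generates an analytic semigroup~$S_\sigma$. All that is known about the parameter~$\sigma$ is that it lies in a set~$\fkS$. Given a target~$g\in\clC([0,T];H)$ and bounded operators~$Q\colon H\to Y$ and~$P\colon H\to Z$ into Hilbert spaces, the cost of an input is
\[
\clJ_\sigma(u)=\frac12\int_0^T\Big(|u(t)|^2+\|Q(y(t)-g(t))\|_Y^2\Big)\rmd t+\frac12\|P(y(T)-g(T))\|_Z^2 .
\]
If~$\sigma$ were known, one would apply the minimizer~$u_\sigma$ of~$\clJ_\sigma$.

Guth, Kunisch, and Rodrigues~\cite{GKR24} construct a feedback that is independent of~$\sigma$ from an ensemble of training parameters. They bound its excess cost over~$\clJ_\sigma(u_\sigma)$ in terms of the largest distance between~$\clA_\sigma$ and a training operator. This is informative when the uncertainty is small. It leaves open the underlying question: when the uncertainty is large, how close to~$\clJ_\sigma(u_\sigma)$ can \emph{any} feedback come, and which feedback is best?

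By analyticity, an arbitrarily short exact record of the response of~\eqref{eq:sys} determines the response at all times. The answer therefore depends on the accuracy of the measurements. We let the feedback see the state up to an error of norm at most~$\eps$, where~$\eps$ is known. The feedback may be nonlinear and may have memory, but the system is run only once. We call the excess cost the \emph{regret}.

Our first result holds for every family that is uniformly analytic with angle~$\pi/(2\beta)$, in the sense of Assumption~\ref{A:an}, and for every initial state and target. We construct a feedback with regret at most~$C|\log\eps|^{-1/\beta}$ for all~$\sigma\in\fkS$. No smallness, compactness, or identifiability of the family is required. For each~$\beta\ge1$ there is a family for which no feedback achieves a better order.

Our main result gives the exact constant for equations of the type used in the experiments of~\cite{GKR24}. These have an unknown scalar diffusion coefficient~$a$, known convection, a known constant reaction coefficient, Neumann boundary conditions, and indicator functions as actuators. We assume that~$a$ is continuous and that the system starts from rest. If~$a$ has law~$\mu$, and is uniformly bounded from below in case convection is present, then the least expected regret satisfies
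\begin{equation}\label{eq:main}
\lim_{\eps\to0}|\log\eps|\,\clR_\mu(\eps)=\frac14\int_0^\infty\bbE\,\big|u_a(0)-\bbE[u_a(0)\mid\clF_r]\big|^2\,r\rmd r .
\end{equation}
Here~$\clF_r$ represents knowledge of~$a$ within distance~$r$ of the actuator boundaries, in the metric~$|\mathrm dx|/\sqrt{a(x)}$. For a compact set of coefficients, the corresponding limit for the worst-case regret is the supremum of~\eqref{eq:main} over~$\mu$.

The formula has a simple interpretation. At time~$t$ the signal at distance~$r$ from the actuator boundaries has size about~$\rme^{-r^2/(4t)}$. Hence the coefficient is revealed behind a front at distance~$2\sqrt{t|\log\eps|}$, and no affordable input makes this front faster. While the front crosses the domain, one should apply the conditional mean of the optimal input.

\subsection{Related literature}
The feedback of~\cite{GKR24} and its infinite-horizon version~\cite{GKR25} are obtained from a Riccati equation for an extended system. In~\cite{BIGKV}, first-order conditions and algorithms are given for minimizing the averaged cost over a parameterized class of memoryless feedbacks. These works analyze particular classes of feedbacks, whereas our lower bounds apply to all causal ones.

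Regret is a standard criterion in adaptive control. For scalar systems with process noise on a finite horizon, see~\cite{CEFR} and the sharp minimax results in~\cite{Jia}. For long-horizon rates in finite dimensions, see~\cite{Liu}. The observation that weakly excited directions make learning to control hard appears, for chains of integrators, in~\cite{TZMMP}. Learning an optimal control of a parabolic equation with an unknown potential from noisy data is the subject of~\cite{Dich}. We are not aware of an earlier determination of the order of the small-error regret for parabolic tracking, or of a formula like~\eqref{eq:main}.

Several of our tools are classical. Selecting a model that is consistent with the data goes back to supervisory and set-membership control; see~\cite{Morse,HLDY}. We quantify analytic continuation by the two-constants theorem~\cite{Ransford}. The link between short-time heat flow and geodesic distance is due to Varadhan~\cite{Varadhan}; see~\cite{Norris,HR} for rough coefficients and~\cite{Ikehata} for a related use of exponential asymptotics in an inverse problem. We need a version that is locally uniform in the coefficient. We prove it with the exponential weights of Gaffney and Davies~\cite{Davies} and the logarithmic functional of Nash~\cite{Nash}.

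\subsection{Contents and notation}
Section~\ref{S:fb} defines the regret and gives a general lower bound. In Section~\ref{S:gen} we construct the feedback for general families; see Theorems~\ref{T:upper} and~\ref{T:sharp}. Section~\ref{S:traj} compares trajectories for different diffusion coefficients. Formula~\eqref{eq:main} is proved in Section~\ref{S:exact}; see Theorem~\ref{T:exact}, and Theorem~\ref{T:pos} for the positivity of the limit.

We write~$X_T=L^2(0,T;X)$. The standard basis of~$U$ is~$e_1,\dots,e_m$, and~$\one=e_1+\dots+e_m$. Spaces are complexified when time is complex. The letters~$C,c$ denote positive constants that may change from line to line. In Sections~\ref{S:fb} and~\ref{S:gen} they depend only on the \emph{data}: the numbers~$T,m$, the norms of~$B,Q,P,y_\circ,g$, and the constants~$\beta,M$ below. Throughout,
\[
0<\eps\le\rme^{-1},\qquad \tau=\tau_\eps\coloneqq|\log\eps|^{-1/\beta}.
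\]

\section{Feedback controls and their regret}\label{S:fb}

\subsection{Systems and feedbacks}
The following is assumed throughout.
\begin{assumption}\label{A:an}
There are~$\beta\ge1$ and~$M\ge1$ such that every~$S_\sigma$, $\sigma\in\fkS$, is a~$\clC_0$-semigroup which extends holomorphically from~$(0,2T)$ to
\[
\Omega\coloneqq\big\{\zeta\ne0\ \big|\ |\arg\zeta|<\tfrac{\pi}{2\beta},\ \re\zeta^{-\beta}>(2T)^{-\beta}\big\},
\]
with~$\|S_\sigma(\zeta)\|\le M$ on~$\Omega$.
\end{assumption}
For~$\beta=1$, the set~$\Omega$ is the disk with diameter~$(0,2T)$. Self-adjoint operators with a common upper bound satisfy the assumption with~$\beta=1$. Operators given by uniformly bounded and uniformly~$V$--$H$ coercive forms satisfy it for some~$\beta$, since their shifted semigroups are contractive on a common sector~\cite[Ch.~1]{Ouhabaz}.

The set~$\Omega$ is bounded, contains a disk around~$T$, and is invariant under multiplication by~$\lambda\in(0,1]$. Cauchy's estimate therefore gives
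\begin{equation}\label{eq:smooth}
\|S_\sigma'(s)\|\le C/s,\qquad\|S_\sigma(s+h)-S_\sigma(s)\|\le C\min\{1,h/s\},\qquad 0<s\le s+h\le T.
\end{equation}
Note that~$\int_0^\infty\min\{1,h/s\}^2\rmd s=2h$.

Let~$y_\sigma[u]$ be the mild solution of~\eqref{eq:sys}. A \emph{feedback} is a Borel map~$K\colon H_T\to U_T$ with two properties. It is causal: the restriction of~$Kz$ to~$(0,t)$ depends only on that of~$z$. It is also well posed: for all~$\sigma\in\fkS$, $\nu\in L^\infty(0,T;H)$, and~$t\le T$, the equation
\[
u=K(y_\sigma[u]+\nu)
\]
has exactly one solution on~$(0,t)$. This includes Lipschitz state feedbacks, such as the one in~\cite{GKR24}, as well as sampled-data schemes. Denoting the solution on~$(0,T)$ by~$u^K_{\sigma,\nu}$, we define
\[
\clR_\eps(K,\sigma)\coloneqq\sup_{\|\nu\|_{L^\infty}\le\eps}\clJ_\sigma(u^K_{\sigma,\nu})-\clJ_\sigma(u_\sigma).
\]

The cost depends on~$\sigma$ only through the \emph{response}
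\[
R_\sigma\coloneqq\big(S_\sigma(\cdot)y_\circ,\,S_\sigma(\cdot)B\big)\in\clC([0,T];H^{m+1}).
\]
A \emph{prior} is a probability measure~$\mu$ on~$\fkS$ for which~$\sigma\mapsto R_\sigma$ is measurable. The least worst-case regret and the least expected regret are
\[
\clR_{\max}(\eps)\coloneqq\inf_K\sup_{\sigma\in\fkS}\clR_\eps(K,\sigma),\qquad
\clR_\mu(\eps)\coloneqq\inf_K\int\clR_\eps(K,\sigma)\rmd\mu(\sigma),
\]
where the integral is an upper integral. Clearly~$\clR_\mu\le\clR_{\max}$.

\subsection{Optimal controls for known parameters}
Set
\[
\dist(\sigma,\sigma')\coloneqq\|R_\sigma-R_{\sigma'}\|_{L^2(0,T)}+\|R_\sigma(T)-R_{\sigma'}(T)\|.
\]
\begin{lemma}\label{L:opt}
There is~$W\ge1$, depending only on the data, such that, with~$w_\sigma\coloneqq u_\sigma(0)$,
\begin{gather}
|u_\sigma(t)|\le W,\qquad|u_\sigma(t)-w_\sigma|\le C\sqrt t,\label{eq:hol}\\
|w_\sigma-w_{\sigma'}|+\|u_\sigma-u_{\sigma'}\|_{U_T}\le C\dist(\sigma,\sigma'),\label{eq:lip}\\
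\tfrac12\|v\|_{U_T}^2\le\clJ_\sigma(u_\sigma+v)-\clJ_\sigma(u_\sigma)\le\tfrac12\|v\|_{U_T}^2+C\|v\|_{L^1(0,T;U)}^2,\label{eq:quad}
\end{gather}
for all~$\sigma,\sigma'\in\fkS$, $t\in[0,T]$, and~$v\in U_T$.
\end{lemma}
\begin{proof}
Define~$\clT_\sigma\colon U_T\to Y_T\times Z$ by~$\clT_\sigma u=(Qx,Px(T))$, where~$x(t)=\int_0^tS_\sigma(t-s)Bu(s)\rmd s$. Let~$\gamma_\sigma=\big(Q(g-S_\sigma(\cdot)y_\circ),P(g(T)-S_\sigma(T)y_\circ)\big)$. Then~$\clJ_\sigma(u)=\frac12\|u\|^2+\frac12\|\clT_\sigma u-\gamma_\sigma\|^2$, and hence
\begin{gather}
u_\sigma=\clT_\sigma^*\phi_\sigma,\qquad\phi_\sigma\coloneqq(I+\clT_\sigma\clT_\sigma^*)^{-1}\gamma_\sigma,\label{eq:uopt}\\
(\clT_\sigma^*\phi)(t)=\int_t^T(S_\sigma(s-t)B)^*Q^*\phi^1(s)\rmd s+(S_\sigma(T-t)B)^*P^*\phi^2\label{eq:adj}
\end{gather}
for~$\phi=(\phi^1,\phi^2)$. We have~$\|\phi_\sigma\|\le\|\gamma_\sigma\|\le C$, so~\eqref{eq:hol} follows from~\eqref{eq:adj}, \eqref{eq:smooth}, and the Cauchy--Schwarz inequality.

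The quantities~$\clT_\sigma$, $\gamma_\sigma$, and the map~$\phi\mapsto(\clT_\sigma^*\phi)(0)$ are bounded by~$C$ and are~$C$-Lipschitz with respect to~$\dist$. By the resolvent identity the same holds for~$\phi_\sigma$, which gives~\eqref{eq:lip}. Finally, the difference in~\eqref{eq:quad} equals~$\frac12\|v\|^2+\frac12\|\clT_\sigma v\|^2$, and~$\|\clT_\sigma v\|\le C\|v\|_{L^1}$.
\end{proof}

\subsection{A lower bound for all feedbacks}
Suppose that some partial information on~$\sigma$ predicts the response up to time~$t$ within the measurement error. The next lemma says that a feedback cannot use more than this information at time~$t$.
\begin{lemma}\label{L:lower}
Let~$y_\circ=0$, let~$\mu$ be a prior, and let~$0<t_*\le c$. Let~$(\clH_t)_{0\le t\le t_*}$ be an increasing family of sub-$\sigma$-algebras such that, for each~$t\le t_*$, almost surely
\begin{equation}\label{eq:hidden}
\sup_{0\le s\le t}\big\|S_\sigma(s)B-\bbE[S_\sigma(s)B\mid\clH_t]\big\|\le\eps .
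\end{equation}
Then
\[
\clR_\mu(\eps)\ge\frac12\int_0^{t_*}\bbE\,\big|w_\sigma-\bbE[w_\sigma\mid\clH_t]\big|^2\rmd t-Ct_*^{3/2}.
\]
\end{lemma}
\begin{proof}
The conditional expectations in~\eqref{eq:hidden} are taken in the separable space~$\clC([0,T];H^m)$. Put~$W_0=W\sqrt T+2$ and let~$t_*\le\min\{T,W^{-2},(2W_0)^{-2}\}$. Fix a feedback~$K$ and a grid~$s_k=kh$ of~$[0,t_*]$. We define a signal~$z$ and the input~$u=Kz$ successively on the grid intervals by
\[
z(t)=\int_0^{s_k}\bbE[S_\sigma(s_k-s)B\mid\clH_{s_k}]\,u(s)\rmd s,\qquad t\in[s_k,s_{k+1}).
\]
Causality makes this definition meaningful. By induction, $u|_{(0,s_{k+1})}$ is~$\clH_{s_k}$-measurable.

Fix~$\sigma$ for which~\eqref{eq:hidden} holds at the grid points. Let~$t^\sharp\le t_*$ be the largest time with~$\|u\|_{L^2(0,t^\sharp)}\le W_0$. For~$t\le t^\sharp$ in~$[s_k,s_{k+1})$, we obtain from~\eqref{eq:hidden} and~\eqref{eq:smooth}
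\[
\|z(t)-y_\sigma[u](t)\|\le\|z(t)-y_\sigma[u](s_k)\|+\|y_\sigma[u](s_k)-y_\sigma[u](t)\|\le\eps\sqrt{t_*}\,W_0+C\sqrt h\,W_0 .
\]
This is at most~$\eps$ if~$h$ is small, independently of~$\sigma$. Let~$\nu=z-y_\sigma[u]$ on~$(0,t^\sharp)$ and~$\nu=0$ afterwards. By well-posedness, $u^K_{\sigma,\nu}=u$ on~$(0,t^\sharp)$.

Let~$\Pi$ be the projection of~$U$ onto the closed ball of radius~$W$. We claim that
\[
\clR_\eps(K,\sigma)\ge\frac12\int_0^{t_*}|\Pi u-u_\sigma|^2\rmd t .
\]
If~$t^\sharp=t_*$, this follows from~\eqref{eq:quad}, because~$\Pi u_\sigma=u_\sigma$. If~$t^\sharp<t_*$, then~\eqref{eq:quad} bounds the regret from below by~$\frac12(W_0-W\sqrt T)^2=2$, while the right-hand side is at most~$2W^2t_*\le2$.

By~\eqref{eq:hol}, replacing~$u_\sigma$ by~$w_\sigma$ changes the integral by at most~$Ct_*^{3/2}$. We now take expectations. On~$(s_k,s_{k+1})$ the function~$\Pi u$ is~$\clH_{s_k}$-measurable, and~$\clH_{s_k}\subseteq\clH_t$. The claim follows since conditional expectation minimizes the mean square error.
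\end{proof}

\section{A feedback for trained and untrained parameters}\label{S:gen}
All inputs that we construct are bounded by~$W_1\coloneqq W+\sqrt m$.

\subsection{Comparing responses by means of short records}
\begin{lemma}\label{L:cont}
Let~$F$ be holomorphic on~$\Omega$ with values in a Banach space, and let~$\|F\|\le M_0$. Suppose that~$\|F\|\le M_0\eta$ on~$(0,h]$, where~$0<\eta\le1$ and~$h\le T$. Then
\[
\|F(t)\|\le M_0\,\eta^{(h/t)^\beta/\pi}\qquad\text{for }h\le t\le T.
\]
\end{lemma}
\begin{proof}
The map~$\xi=\zeta^{-\beta}-(2T)^{-\beta}$ takes~$\Omega$ conformally onto the right half-plane. It takes~$(0,h]$ onto~$[p,\infty)$ with~$p\le h^{-\beta}$, and~$t$ to a point~$q\in(0,p]$ with~$q\ge\frac12t^{-\beta}$. On the half-plane slit along~$[p,\infty)$, the function~$\omega(\xi)=\frac2\pi\re\arcsin(\xi/p)$ is bounded and harmonic. It equals~$0$ on the imaginary axis and~$1$ on the slit. The function~$\log(\|F\|/M_0)$ is subharmonic and bounded from above. By the extended maximum principle, with~$\infty$ as exceptional point, it is at most~$\omega\log\eta$. Finally, $\omega(q)\ge\frac{2q}{\pi p}\ge\frac1\pi(h/t)^\beta$.
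\end{proof}

The next lemma recovers all~$m+1$ components of the response from a single trajectory. It uses small jumps of the input, and the earlier input is arbitrary.
\begin{lemma}\label{L:probe}
Let~$t'\le T$ and~$|u|\le W_1$ on~$(0,t')$. Suppose that for each~$j=1,\dots,m$ there is an interval~$(s_j-h,s_j+h)\subseteq(0,t')$ on both halves of which~$u$ is constant, with jump~$\tau e_j$ at~$s_j$. If~$\|y_\sigma[u]-y_{\sigma'}[u]\|\le3\eps$ on~$[0,t']$, then
\[
\dist(\sigma,\sigma')\le C\eps^{ch^\beta}.
\]
\end{lemma}
\begin{proof}
Write~$\delta y=y_\sigma[u]-y_{\sigma'}[u]$, $\delta S=S_\sigma-S_{\sigma'}$, and~$\Phi(\zeta)=\int_0^\zeta\delta S(s)B\rmd s$. Fix~$j$ and let~$u_-$ be the value of~$u$ on~$(s_j-h,s_j)$. The function
\[
F(\zeta)=S_\sigma(\zeta)y_\sigma[u](s_j-h)-S_{\sigma'}(\zeta)y_{\sigma'}[u](s_j-h)+\Phi(\zeta)u_-
\]
is holomorphic and bounded by~$C$ on~$\Omega$. For~$0<t\le h$ we have
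\[
F(t)=\delta y(s_j-h+t),\qquad\tau\Phi(t)e_j=\delta y(s_j+t)-F(h+t).
\]
The first identity and Lemma~\ref{L:cont} give~$\|F\|\le C\eps^c$ on~$(0,2h]$. The second then gives
\begin{equation}\label{eq:Phi}
\|\Phi\|\le C\eps^c\quad\text{on }(0,h],
\end{equation}
where the factor~$\tau^{-1}\le|\log\eps|$ has been absorbed by decreasing~$c$.

Next we show that, for~$0<t\le T$ and~$\eta>0$,
\begin{equation}\label{eq:interp}
\sup_{(0,t]}\|\Phi\|\le\eta\quad\Longrightarrow\quad\|\delta S(t)B\|\le C(\eta/t)^{1/4}.
\end{equation}
This is clear if~$\eta>t/4$. Otherwise, Taylor's formula and~\eqref{eq:smooth} give~$\|\Phi'(t)\|\le2\eta/s+Cs/t$ for~$0<s\le t/2$, and we take~$s=\sqrt{\eta t}$.

We have~$\delta S(t)y_\circ=\delta y(t)-\int_0^t\delta S(t-s)Bu(s)\rmd s$. Thus~\eqref{eq:Phi} and~\eqref{eq:interp} yield~$\|\delta S(\cdot)y_\circ\|\le C\eps^c$ on~$(0,h]$. A second application of Lemma~\ref{L:cont} bounds both~$\Phi$ and~$\delta S(\cdot)y_\circ$ by~$C\eps^{ch^\beta}$ on all of~$(0,T]$. We conclude by~\eqref{eq:interp}, since~$t^{-1/4}\in L^2(0,T)$.
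\end{proof}

\subsection{Construction of the feedback}\label{sS:constr}
A finite or countable sequence~$\varSigma=(\sigma_i)$ in~$\fkS$ is an \emph{$\eps$-ensemble} if for each~$\sigma\in\fkS$ there is~$i$ such that
\[
\|y_\sigma[u]-y_{\sigma_i}[u]\|_{\clC([0,T];H)}\le\eps\qquad\text{whenever }|u|\le W_1.
\]
Such ensembles exist because the responses lie in a separable space. Finite ones exist if the set of responses is relatively compact.

Given the past input~$u$ and measurement~$z$, the parameter \emph{selected from~$\varSigma$ at time~$t$} is the first~$\sigma_i$ with~$\|y_{\sigma_i}[u]-z\|_{L^\infty(0,t;H)}\le2\eps$, or~$\sigma_1$ if there is none. If~$z=y_\sigma[u]+\nu$ with~$\|\nu\|_{L^\infty}\le\eps$ and~$|u|\le W_1$, then some index qualifies, and the selected parameter~$\hat\sigma$ satisfies
\begin{equation}\label{eq:fit}
\|y_\sigma[u]-y_{\hat\sigma}[u]\|\le3\eps\quad\text{on }[0,t].
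\end{equation}

Fix~$\theta\ge1$, and let~$\eps$ be so small that~$2\theta\tau\le\tau^{3/4}\le T/2$. Put~$t_k=2^k\theta\tau$, and let~$n\ge1$ be the first index with~$t_n\ge\tau^{3/4}$. Then~$t_n<2\tau^{3/4}\le T$. Suppose that an input bounded by~$W_1$ has been applied on~$(0,t_0)$, and that a vector~$\hat w_0$ with~$|\hat w_0|\le W$ has been chosen. We continue as follows.
\begin{itemize}
\item[1.] For~$k=0,\dots,n-1$, divide~$[t_k,t_{k+1})$ into~$m+1$ equal pieces, numbered~$j=0,\dots,m$. On piece~$j$ apply~$u=\hat w_k+\tau(e_1+\dots+e_j)$. At time~$t_{k+1}$ select~$\hat\sigma_{k+1}$ from~$\varSigma$, and put~$\hat w_{k+1}=w_{\hat\sigma_{k+1}}$.
\item[2.] On~$[t_n,T]$ apply~$u=u_{\hat\sigma_n}$.
\end{itemize}
We denote by~$K_{\varSigma,\eps}$ the scheme with~$\theta=1$, $\hat w_0=0$, and~$u=0$ on~$(0,t_0)$. It takes finitely many decisions, each by countably many Borel tests on past data, so it is a feedback. It needs only the individual optimal controls of the training parameters, and it selects a model~$n=O(\log|\log\eps|)$ times.

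\subsection{Cost of the feedback}
\begin{lemma}\label{L:tail}
For every~$\sigma\in\fkS$ and~$\|\nu\|_{L^\infty}\le\eps$, the input constructed in Section~\ref{sS:constr} satisfies
\[
\clJ_\sigma(u)-\clJ_\sigma(u_\sigma)\le\frac12\int_0^{2\theta\tau}|u-u_\sigma|^2\rmd t+C\rme^{-c\theta}\tau+C\tau^{3/2},
\]
with~$C,c$ independent of~$\theta$.
\end{lemma}
\begin{proof}
For~$1\le k\le n$ we use~\eqref{eq:fit} and Lemma~\ref{L:probe} with~$t'=t_k$ and~$h=t_k/(2m+2)$. Since~$\eps=\exp(-\tau^{-\beta})$ and~$t_k\ge\tau$, this gives
\[
\dist(\sigma,\hat\sigma_k)\le C\exp(-c(t_k/\tau)^\beta)\le C\exp(-c2^k\theta).
\]
Let~$v=u-u_\sigma$. By~\eqref{eq:hol} and~\eqref{eq:lip}, we have~$|v|\le C(\rme^{-c2^k\theta}+\tau+\sqrt{t_n})$ on~$[t_k,t_{k+1})$ for~$1\le k<n$. Hence
\[
\int_{t_1}^{t_n}|v|^2\rmd t\le C\tau\sum_{k\ge1}2^k\theta\,\rme^{-c2^k\theta}+Ct_n(\tau^2+t_n)\le C\rme^{-c\theta}\tau+C\tau^{3/2}.
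\]
Again by~\eqref{eq:lip}, $\|v\|_{L^2(t_n,T)}\le C\exp(-c\tau^{-1/4})\le C\tau^{3/4}$. As~$v$ is bounded on~$(0,t_n)$, it follows that~$\|v\|_{L^1(0,T)}\le C\tau^{3/4}$. Now apply~\eqref{eq:quad}.
\end{proof}

Taking~$\theta=1$, we obtain the first main result.
\begin{theorem}\label{T:upper}
Under Assumption~\ref{A:an} there are~$C,\eps_0>0$, depending only on the data, such that for all~$\eps\le\eps_0$ and every~$\eps$-ensemble~$\varSigma$,
\[
\clR_{\max}(\eps)\le\sup_{\sigma\in\fkS}\clR_\eps(K_{\varSigma,\eps},\sigma)\le C|\log\eps|^{-1/\beta}.
\]
\end{theorem}

\subsection{Optimality of the exponent}
\begin{theorem}\label{T:sharp}
For every~$\beta\ge1$ and~$T>0$ there is a tracking problem with one input and two parameters which satisfies Assumption~\ref{A:an}, and for which~$\clR_{\max}(\eps)\ge c|\log\eps|^{-1/\beta}$ for all small~$\eps$.
\end{theorem}
\begin{proof}
Let~$X$ be the real Hilbert space of holomorphic functions on the sector~$\Lambda=\{|\arg\zeta|<\frac\pi{2\beta}\}$ that are real on~$(0,\infty)$ and square integrable with respect to area. Since~$\Lambda+\Lambda\subseteq\Lambda$, the translations~$F\mapsto F(\cdot+\zeta)$, $\zeta\in\Lambda$, form a holomorphic~$\clC_0$-semigroup of contractions. The mean value property gives~$|F(x)|\le C\|F\|/x$ for~$x>0$. Hence~$\ell(F)=\int_0^\infty x\rme^{-x}F(x)\rmd x$ is a bounded functional. On~$H=X\times\bbR$, the two semigroups
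\[
S_\pm(\zeta)(F,\xi)=\Big(F(\cdot+\zeta),\ \xi\pm\int_0^\zeta\ell(F(\cdot+s))\rmd s\Big)
\]
satisfy Assumption~\ref{A:an}.

Let~$f(\zeta)=\zeta^{2\beta+2}(1+\zeta)^{-2\beta-4}\exp(-\zeta^{-\beta})$. The functions~$f,f',f''$ are~$O((1+|\zeta|)^{-2})$ on~$\Lambda$, so~$F_0\coloneqq f-2f'+f''\in X$. Moreover,
\[
\ell(F_0(\cdot+t))=\int_0^\infty x\,\partial_x^2\big(\rme^{-x}f(x+t)\big)\rmd x=f(t).
\]
Take~$Bu=(uF_0,0)$, $y_\circ=0$, $Q=0$, $P(F,\xi)=\xi$, and~$g\equiv(0,1)$. With~$\varphi(t)=\int_0^tf>0$, we find
\[
S_\pm(t)B=(F_0(\cdot+t),\pm\varphi(t)),\qquad w_\pm=\pm\frac{\varphi(T)}{1+\|\varphi\|_{L^2(0,T)}^2}\ne0,
\]
by~\eqref{eq:uopt}. For~$t\le\tau$ we have~$\varphi(t)\le t\exp(-t^{-\beta})\le\eps$. Thus Lemma~\ref{L:lower} applies with the uniform prior, trivial~$\clH_t$, and~$t_*=\tau$. It gives~$\clR_{\max}(\eps)\ge\frac12|w_+|^2\tau-C\tau^{3/2}$.
\end{proof}

\section{Comparing trajectories for uncertain diffusion coefficients}\label{S:traj}

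\subsection{The equation and its geometry}\label{sS:pde}
Let~$D\subset\bbR^d$ be a bounded connected Lipschitz domain. Let~$O_1,\dots,O_m$ be nonempty Lipschitz subdomains whose closures are disjoint and contained in~$D$. Put~$O=\bigcup_iO_i$ and~$\Gamma=\partial O$. In~$H=L^2(D)$ we consider
\begin{equation}\label{eq:pde}
\dot y-\nabla\cdot(a\nabla y)+b\cdot\nabla y+c_0y=\sum_{i=1}^mu_i1_{O_i},\qquad\partial_{\mathrm n}y|_{\partial D}=0,\qquad y(0)=0,
\end{equation}
in the weak sense, with form domain~$H^1(D)$. The convection~$b\in L^\infty(D;\bbR^d)$ and the constant~$c_0\in\bbR$ are known. The parameter is the coefficient~$a$ itself. It ranges over a Borel set~$\fkS\subset\clC(\overline D)$ of strictly positive functions such that, for some~$\kappa\ge0$,
\begin{equation}\label{eq:kappa}
|b|^2\le\kappa a\quad\text{a.e. in }D,\qquad\text{for all }a\in\fkS.
\end{equation}
This is automatic if~$\fkS$ is compact. If~$b=0$, then~$\fkS$ may consist of all positive continuous functions, so lognormal fields with continuous paths are included. From now on, $C$ and~$c$ may also depend on~$D,\kappa,c_0$.

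The semigroup~$S_a$ is holomorphic in the right half-plane. Along a ray of angle~$\alpha$, the energy identity and~\eqref{eq:kappa} give
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|y\|^2\le-\cos\alpha\,\|\sqrt a\nabla y\|^2+\sqrt\kappa\,\|\sqrt a\nabla y\|\|y\|+|c_0|\|y\|^2\le\Big(\frac\kappa{4\cos\alpha}+|c_0|\Big)\|y\|^2 .
\]
Thus~$\|S_a(\zeta)\|\le\exp\big(\frac{\kappa|\zeta|^2}{4\re\zeta}+|c_0\zeta|\big)$, and Assumption~\ref{A:an} holds with~$\beta=1$. In particular,
\[
\tau=1/|\log\eps|.
\]
The energy estimate for a difference of solutions gives~$\sup_{t\le T}\|S_a(t)-S_{a'}(t)\|\le C\|(a-a')/\sqrt{aa'}\|_\infty$. So~$R_a$ and~$w_a$ depend continuously on~$a$, and every Borel probability measure on~$\fkS$ is a prior.

The semigroup~$S_a^0(t)=\rme^{c_0t}S_a(t)$ preserves positivity~\cite[Ch.~4]{Ouhabaz} and fixes the constants. With~$N_a(t)\coloneqq S_a^0(t)B-B$, we have
\begin{equation}\label{eq:duh}
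y_a[u](t)-y_{a'}[u](t)=\int_0^t\rme^{-c_0(t-s)}\big(N_a(t-s)-N_{a'}(t-s)\big)u(s)\rmd s .
\end{equation}

The \emph{$a$-length} of a Lipschitz path~$\gamma$ in~$D$ is~$\int|\dot\gamma|\,a(\gamma)^{-1/2}$. Let~$\psi_a(x)$ be the infimum of the~$a$-lengths of paths from~$\Gamma$ to~$x$. Then~$\psi_a$ extends to a Lipschitz function on~$\overline D$, and~$a|\nabla\psi_a|^2\le1$ a.e. Since~$\psi_{a'}\le\|a/a'\|_\infty^{1/2}\psi_a$, the map~$a\mapsto\psi_a\in\clC(\overline D)$ is continuous. For~$r>0$ put
\[
D_r(a)\coloneqq\{x\in D\mid\psi_a(x)<r\},\qquad\iota_r(a)\coloneqq\min\{\psi_a,r\}\in\clC(\overline D).
\]
\begin{lemma}\label{L:eik}
We have~$\iota_r(a)=\iota_r(a')$ if and only if~$a=a'$ on~$D_r(a)$.
\end{lemma}
\begin{proof}
For~$x\in D\setminus\Gamma$ there holds
\[
\limsup_{x'\to x}\frac{\psi_a(x)-\psi_a(x')}{|x-x'|}=a(x)^{-1/2}.
\]
Indeed, straight segments give ``$\le$''. For ``$\ge$'', take a path from~$x$ to~$\Gamma$ of~$a$-length less than~$\psi_a(x)+s^2$, and let~$x'$ be its first point at distance~$s$ from~$x$. So~$\iota_r(a)$ determines~$a$ on~$D_r(a)\setminus\Gamma$, and by continuity on~$D_r(a)$.

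Conversely, let~$a=a'$ on~$D_r(a)$. A path from~$\Gamma$ has the same length in both metrics until it first leaves~$D_r(a)$, and at that moment its length is at least~$r$. Therefore the paths from~$\Gamma$ of length less than~$r$ are the same for both metrics, with the same lengths.
\end{proof}

\subsection{Coefficients that cannot yet be distinguished}
\begin{lemma}\label{L:DG}
For~$a\in\fkS$, $r\ge0$, $0<t\le T$, and~$v\in U$,
\[
\|N_a(t)v\|_{L^2(\{\psi_a\ge r\})}\le C\exp\Big(-\frac{r^2}{4t}+\frac{\sqrt\kappa\,r}2\Big)|v|.
\]
\end{lemma}
\begin{proof}
Let~$G$ be~$O_i$ or~$D\setminus O_i$. The function~$\psi=\psi_a1_{D\setminus G}$ is Lipschitz, because~$\psi_a=0$ on~$\partial O_i$, and~$a|\nabla\psi|^2\le1$. For~$\lambda\ge0$ let~$q=\rme^{\lambda\psi}S_a^0(t)1_G$. Testing the equation with~$\rme^{\lambda\psi}q$, we obtain
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|q\|^2=\int_D\Big(-a|\nabla q|^2+\lambda^2a|\nabla\psi|^2q^2-b\cdot(\nabla q-\lambda q\nabla\psi)q\Big)\le\Big(\lambda+\frac{\sqrt\kappa}2\Big)^2\|q\|^2 .
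\]
Since~$q(0)=1_G$, the norm of~$S_a^0(t)1_G$ in~$L^2(\{\psi_a\ge r\}\setminus G)$ is at most~$|D|^{1/2}\exp(-\lambda r+(\lambda+\sqrt\kappa/2)^2t)$. We choose~$\lambda=r/(2t)$. It remains to note that~$N_a(t)e_i$ equals~$S_a^0(t)1_{O_i}$ outside~$O_i$ and~$-S_a^0(t)1_{D\setminus O_i}$ inside~$O_i$.
\end{proof}

\begin{lemma}\label{L:close}
Let~$0<\eta\le r\le\bar r$, and let~$a,a'\in\fkS$ satisfy~$\iota_r(a)=\iota_r(a')$. Then
\[
\|(S_a(t)-S_{a'}(t))B\|\le C_{\eta,\bar r}\exp\Big(-\frac{(r-\eta)^2}{4t}\Big),\qquad0<t\le T,
\]
where~$C_{\eta,\bar r}$ does not depend on~$a,a',r$.
\end{lemma}
\begin{proof}
Let~$|v|=1$ and~$q(t)=(S_a^0(t)-S^0_{a'}(t))Bv=(N_a(t)-N_{a'}(t))v$. The set~$E=\{\psi_a\ge r-\eta\}$ coincides with~$\{\psi_{a'}\ge r-\eta\}$. So Lemma~\ref{L:DG} gives the asserted bound for~$\|q(t)\|_{L^2(E)}$.

Let~$\chi=\min\{1,(r-\psi_a)_+/\eta\}$. Then~$\chi=1$ outside~$E$ and~$a|\nabla\chi|^2\le\eta^{-2}1_E$. Both~$\chi$ and its gradient vanish a.e. outside~$D_r(a)$, and~$a=a'$ on~$D_r(a)$ by Lemma~\ref{L:eik}. We test both equations with~$\chi^2q$ and subtract. By Young's inequality,
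\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|\chi q\|^2=-\int_D\Big(a\nabla q\cdot\nabla(\chi^2q)+(b\cdot\nabla q)\chi^2q\Big)\le\frac2{\eta^2}\|q\|_{L^2(E)}^2+\frac\kappa2\|\chi q\|^2 .
\]
We have~$q(0)=0$, and the asserted bound is nondecreasing in~$t$. Gronwall's lemma therefore gives the same bound for~$\|\chi q(t)\|$. Finally, $\|q\|\le\|\chi q\|+\|q\|_{L^2(E)}$.
\end{proof}

\subsection{Coefficients that can be distinguished}
For the input direction~$\one$, the exponent in Lemma~\ref{L:DG} is attained.
\begin{lemma}\label{L:nash}
Let~$a_0\in\fkS$, $x\in D\setminus\Gamma$, and~$\delta>0$. For every sufficiently small~$\rho>0$ there are a smooth function~$\varphi$ supported in the ball of radius~$\rho$ around~$x$, and a time~$t_0>0$, such that
\[
\langle N_a(t)\one,\varphi\rangle\ge\exp\Big(-\frac{(\psi_{a_0}(x)+\delta)^2}{4t}\Big)
\]
for all~$0<t\le t_0$ and all~$a$ in a neighborhood of~$a_0$ in~$\fkS$.
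\end{lemma}
\begin{proof}
Let~$G$ be the one of the open sets~$O$ and~$D\setminus\overline O$ that does not contain~$x$. Put~$f(t)=S_a^0(t)1_G\ge0$. Near~$x$ we have~$N_a(t)\one=\pm f(t)$, with the plus sign if~$G=O$.

Since~$\Gamma\subset\overline G$, there is a path from a point of~$G$ to~$x$ of~$a_0$-length~$\ell<\psi_{a_0}(x)+\delta/2$. Choose~$\lambda>1$ with~$\lambda\ell<\psi_{a_0}(x)+\delta/2$. For small~$\rho$, the closed balls of radius~$\rho$ centered on the path lie in~$D$, the first lies in~$G$, and the last does not meet~$\overline G$. If~$\rho$ is small and~$a$ is close to~$a_0$, then~$a_0(x')\le\lambda^2a$ on the ball with center~$x'$, for each point~$x'$ of the path.

Fix~$t_1>0$ and parameterize the path by~$\gamma\colon[0,t_1]\to D$, with~$|\dot\gamma|=a_0(\gamma)^{1/2}\ell/t_1$. Let~$\phi$ be smooth and supported in the ball of radius~$\rho$ around~$0$, with~$\int\phi^2=1$. For~$\eta>0$ put
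\[
\phi_t=\phi(\cdot-\gamma(t)),\qquad I(t)=\int_D\phi_t^2\log(f(t)+\eta),\qquad q=\nabla\log(f+\eta).
\]
We test the equation for~$f$ with~$\phi_t^2/(f+\eta)$, and integrate the term containing~$\partial_t\phi_t^2=-\dot\gamma\cdot\nabla\phi_t^2$ by parts. This yields
\begin{align*}
\dot I&=\int_D\Big(a|\phi_tq|^2+\phi_tq\cdot\big(\phi_t(\dot\gamma-b)-2a\nabla\phi_t\big)\Big)\\
&\ge-\frac14\big\|a^{-1/2}\big(\phi_t(\dot\gamma-b)-2a\nabla\phi_t\big)\big\|^2\ge-\frac14\Big(\frac{\lambda\ell}{t_1}+C'\Big)^2,
\end{align*}
where~$C'$ is independent of~$t_1$, of~$\eta$, and of~$a$ near~$a_0$. Since~$I(0)=\log(1+\eta)\ge0$, Jensen's inequality gives
\[
\eta+\int_D\phi_{t_1}^2f(t_1)\ge\rme^{I(t_1)}\ge\exp\Big(-\frac{(\lambda\ell+C't_1)^2}{4t_1}\Big).
\]
We let~$\eta\to0$, take~$\varphi=\pm\phi^2(\cdot-x)$, and choose~$t_0$ with~$C't_0\le\delta/2$.
\end{proof}

We deduce that a short initial pulse reveals the coefficient up to the front, whatever bounded input follows it.
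\begin{lemma}\label{L:ident}
Let~$\fkK\subseteq\fkS$ be compact, $0<\theta_1\le\theta$, $r=2\sqrt\theta$, and~$\eta>0$. The following holds for all sufficiently small~$\eps$. If~$|u|\le W_1$, $u=\one$ on~$(0,\theta_1\tau)$, and~$a,a'\in\fkK$, then
\[
\|y_a[u](\theta\tau)-y_{a'}[u](\theta\tau)\|\le3\eps\quad\Longrightarrow\quad\|\iota_r(a)-\iota_r(a')\|_\infty\le\eta .
\]
\end{lemma}
\begin{proof}
Otherwise there are counterexamples~$(u,a,a')$ along a sequence~$\eps\to0$, with~$a\to a_0$, $a'\to a_0'$, and~$\iota_r(a_0)\ne\iota_r(a_0')$. After possibly exchanging the two coefficients, we find~$x\in D$ with
\[
p\coloneqq\psi_{a_0}(x)<\min\{r,p'\},\qquad p'\coloneqq\psi_{a_0'}(x).
\]
As~$p'>0$, we have~$x\notin\Gamma$, and so~$p>0$. Choose~$\delta\in(0,p)$ such that
\begin{equation}\label{eq:delta}
p+\delta<\min\{r,p'-\delta\},\qquad(\theta-\theta_1)(p+\delta)^2<\theta(p-\delta)^2 .
\end{equation}
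Take~$\varphi$ from Lemma~\ref{L:nash}. We choose its support so small that eventually~$\psi_a\ge p-\delta$ and~$\psi_{a'}\ge p'-\delta$ on it. In the rest of the proof, constants may depend on these choices but not on~$\eps$.

We pair~\eqref{eq:duh} at~$t=\theta\tau$ with~$\varphi$ and split the result into three terms. The first involves~$N_a$ and~$s<\theta_1\tau$. Its integrand is positive by Lemma~\ref{L:nash}. Keeping only~$s<\tau^2$, we bound it from below by
\[
c\tau^2\exp\Big(-\frac{(p+\delta)^2}{4(\theta\tau-\tau^2)}\Big)\ge c\tau^2\eps^{(p+\delta)^2/(4\theta)}.
\]
The second term involves~$N_a$ and~$s>\theta_1\tau$. It is absent if~$\theta=\theta_1$. Otherwise its modulus is at most~$C\eps^{(p-\delta)^2/(4(\theta-\theta_1))}$, by Lemma~\ref{L:DG}. The third term involves~$N_{a'}$, and the same lemma bounds its modulus by~$C\eps^{(p'-\delta)^2/(4\theta)}$.

By hypothesis, the sum of the three terms is at most~$C\eps=C\eps^{r^2/(4\theta)}$. By~\eqref{eq:delta}, the exponent in the first term is strictly smaller than the other exponents. Since~$\tau=1/|\log\eps|$, this is a contradiction for small~$\eps$.
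\end{proof}

\section{Exact asymptotics of the regret}\label{S:exact}

\subsection{The least possible regret}
Let~$\clF_r$ be the~$\sigma$-algebra on~$\fkS$ generated by~$\iota_r$. These~$\sigma$-algebras increase with~$r$. By Lemma~\ref{L:eik}, $\clF_r$ describes knowledge of the set~$D_r(a)$ and of the coefficient on it. For a prior~$\mu$, recalling that~$w_a=u_a(0)$, we put
\[
V_\mu(r)\coloneqq\bbE\,\big|w_a-\bbE[w_a\mid\clF_r]\big|^2,\qquad
\fkC(\mu)\coloneqq\frac14\int_0^\infty V_\mu(r)\,r\rmd r=\frac12\int_0^\infty V_\mu(2\sqrt\theta)\rmd\theta .
\]
The function~$V_\mu$ is nonincreasing.

\begin{theorem}\label{T:exact}
Consider~\eqref{eq:pde} under the hypotheses of Section~\ref{sS:pde}, with arbitrary bounded~$Q,P$ and~$g\in\clC([0,T];H)$.
\begin{itemize}
\item[1.] For every Borel probability measure~$\mu$ on~$\fkS$, the number~$\fkC(\mu)$ is finite and
\[
\lim_{\eps\to0}|\log\eps|\,\clR_\mu(\eps)=\fkC(\mu).
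\]
\item[2.] If~$\fkS$ is compact, then
\[
\lim_{\eps\to0}|\log\eps|\,\clR_{\max}(\eps)=\sup_\mu\fkC(\mu).
\]
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: the lower bounds.} Fix~$\Theta,\eta>0$. For~$0\le t\le t_*\coloneqq\Theta\tau$, let~$r(t)=2\sqrt{t/\tau}+2\eta$ and~$\clH_t=\clF_{r(t)}$. For~$0<s\le t$ we have
\[
\frac{(r(t)-\eta)^2}{4s}\ge\frac1\tau+\frac{\eta^2}{4\Theta\tau}.
\]
By Lemma~\ref{L:close}, any two coefficients in the same fiber of~$\iota_{r(t)}$ therefore satisfy
\[
\sup_{s\le t}\|(S_a(s)-S_{a'}(s))B\|\le C_{\eta,\Theta}\,\eps^{1+\eta^2/(4\Theta)}\le\eps
\]
for small~$\eps$, uniformly in~$t\le t_*$. As~$\fkS$ is a standard Borel space, the regular conditional distributions of~$\mu$ given~$\iota_{r(t)}$ exist and are almost surely carried by the fibers~\cite{Kechris}. Averaging over~$a'$ gives~\eqref{eq:hidden}. Lemma~\ref{L:lower} now yields
\[
\liminf_{\eps\to0}\tau^{-1}\clR_\mu(\eps)\ge\frac12\int_0^\Theta V_\mu(2\sqrt\theta+2\eta)\rmd\theta .
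\]
The right-hand side tends to~$\fkC(\mu)$ as~$\eta\to0$ and~$\Theta\to\infty$, because~$V_\mu$ is monotone and thus continuous almost everywhere. Since~$\clR_\mu\le\clR_{\max}$, both lower bounds follow. Theorem~\ref{T:upper} then shows that~$\fkC(\mu)\le C$.

\emph{Step 2: a family of feedbacks.} Fix a nonempty compact set~$\fkK\subseteq\fkS$, a number~$\delta>0$, and an integer~$J$ with~$J\delta\ge1$. Put~$\theta_j=j\delta$ and~$r_j=2\sqrt{\theta_j}$ for~$1\le j\le J$, and~$\theta_{J+1}=2\theta_J$. A \emph{rule} is a tuple~$v=(v_1,\dots,v_J)$ of continuous maps from~$\clC(\overline D)$ into the closed ball of radius~$W$ in~$U$. Define the continuous function
\[
\Psi_v(a)\coloneqq\frac12\sum_{j=1}^J(\theta_{j+1}-\theta_j)\,\big|v_j(\iota_{r_j}(a))-w_a\big|^2 .
\]

We associate a feedback~$K$ with the rule. On~$(0,\theta_1\tau)$ apply~$u=\one$. At time~$\theta_j\tau$, for~$1\le j\le J$, select a coefficient~$\hat a_j$ from a dense sequence in~$\fkK$, by the test of Section~\ref{sS:constr}. If~$j<J$, apply~$v_j(\iota_{r_j}(\hat a_j))$ on~$[\theta_j\tau,\theta_{j+1}\tau)$. From time~$\theta_J\tau$ on, follow the scheme of Section~\ref{sS:constr} with~$\theta=\theta_J$, $\hat w_0=v_J(\iota_{r_J}(\hat a_J))$, and an~$\eps$-ensemble for all of~$\fkS$.

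If the true coefficient~$a$ lies in~$\fkK$, then each~$\hat a_j$ satisfies~\eqref{eq:fit}. The map~$v_j$ is uniformly continuous on the compact set~$\iota_{r_j}(\fkK)$. By Lemma~\ref{L:ident},
\[
u=v_j(\iota_{r_j}(a))+o(1)\quad\text{on }[\theta_j\tau,\theta_{j+1}\tau),\qquad1\le j\le J,
\]
as~$\eps\to0$, uniformly in~$a\in\fkK$ and in the error~$\nu$. On these intervals~$u_a=w_a+o(1)$, by~\eqref{eq:hol}. For~$a\notin\fkK$ we use only~$|u|\le W_1$. Lemma~\ref{L:tail} gives, for small~$\eps$,
\begin{equation}\label{eq:achieve}
\tau^{-1}\clR_\eps(K,a)\le
\begin{cases}
\Psi_v(a)+C\delta+C\rme^{-c\theta_J}+o(1),&a\in\fkK,\\
C\theta_J,&a\in\fkS\setminus\fkK.
\end{cases}
\end{equation}
The~$o(1)$ is uniform on~$\fkK$, and~$C,c$ are independent of~$\fkK,\delta,J,v$.

\emph{Step 3: the best rule for a prior.} The conditional mean~$\bbE[w_a\mid\clF_{r_j}]$ is a Borel function of~$\iota_{r_j}(a)$, bounded by~$W$. It can be approximated in~$L^2(\mu)$ by continuous functions of~$\iota_{r_j}(a)$ with the same bound. Using also the monotonicity of~$V_\mu$, we obtain
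\begin{equation}\label{eq:best}
\inf_v\int\Psi_v\rmd\mu=\frac\delta2\sum_{j=1}^{J-1}V_\mu(2\sqrt{j\delta})+\frac{\theta_J}2V_\mu(r_J)\le\fkC(\mu)+\frac{\theta_J}2V_\mu(r_J).
\end{equation}

\emph{Step 4: the upper bound in the mean.} By~\eqref{eq:achieve} and~\eqref{eq:best},
\[
\limsup_{\eps\to0}\tau^{-1}\clR_\mu(\eps)\le\fkC(\mu)+\frac{\theta_J}2V_\mu(r_J)+C\delta+C\rme^{-c\theta_J}+C\theta_J\,\mu(\fkS\setminus\fkK).
\]
For fixed~$\delta$ and~$J$, the last term can be made arbitrarily small, by inner regularity of~$\mu$. Next, $\frac{\theta_J}2V_\mu(r_J)\le\int_{\theta_J/2}^\infty V_\mu(2\sqrt\theta)\rmd\theta$, which tends to zero as~$J\to\infty$ because~$\fkC(\mu)<\infty$. Letting~$J\to\infty$ and then~$\delta\to0$ proves the first statement.

\emph{Step 5: the upper bound in the worst case.} Let~$\fkK=\fkS$ be compact, and let~$J$ be so large that~$r_J>\max_{a\in\fkS}\|\psi_a\|_\infty$. By Lemma~\ref{L:eik}, $\iota_{r_J}$ is injective, and hence a homeomorphism onto its image. So~$V_\mu(r_J)=0$ for every~$\mu$.

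The priors form a weakly compact convex set, and the rules form a convex set. The function~$(\mu,v)\mapsto\int\Psi_v\rmd\mu$ is affine and continuous in~$\mu$. It is convex in~$v$ and continuous for the supremum norm. Under these conditions Sion's theorem~\cite{Sion} allows us to exchange the infimum and the maximum. With~\eqref{eq:best} we get
\[
\inf_v\max_{a\in\fkS}\Psi_v(a)=\inf_v\max_\mu\int\Psi_v\rmd\mu=\max_\mu\inf_v\int\Psi_v\rmd\mu\le\sup_\mu\fkC(\mu).
\]
We insert this into~\eqref{eq:achieve}, and let~$\eps\to0$, $J\to\infty$, and~$\delta\to0$, in this order.
\end{proof}

\subsection{Positivity of the constant}
We call a prior \emph{locally determined} if, for every~$r>0$, the map~$\iota_r$ is injective on some Borel set of full measure. This means that the values of the coefficient arbitrarily close to~$\Gamma$ almost surely determine it everywhere.
\begin{theorem}\label{T:pos}
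In the setting of Theorem~\ref{T:exact}, if~$\mu$ is locally determined, then~$\fkC(\mu)=0$ for all targets. If~$\mu$ is not locally determined and~$Q$ is injective, then~$\fkC(\mu)>0$ for all targets outside a proper closed subspace of~$\clC([0,T];H)$.
\end{theorem}
\begin{proof}
We have~$\fkC(\mu)=0$ if and only if~$w_a=\bbE[w_a\mid\clF_r]$ almost surely for each~$r>0$. An injective Borel map between standard Borel spaces has a Borel inverse~\cite{Kechris}, which gives the first statement.

Since~$y_\circ=0$, the map~$g\mapsto w_a$ is linear and bounded, uniformly in~$a$. So the targets with~$\fkC(\mu)=0$ form a closed subspace. Assume that it is the whole space and that~$Q$ is injective, and fix~$r>0$. Using a countable dense set of targets, we find a Borel set of full measure on which~$\iota_r(a)=\iota_r(a')$ implies~$w_a=w_{a'}$ for all targets. It suffices to prove that such a pair satisfies~$a=a'$.

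For~$v\in U$ let~$\Xi_av=(QS_a(\cdot)Bv,PS_a(T)Bv)$. Define a bounded matrix function~$L_a$ by
\[
L_a(\cdot)v=-\clT_a^*(I+\clT_a\clT_a^*)^{-1}\Xi_av.
\]
Then~$(I+\clT_a\clT_a^*)^{-1}\Xi_av=\Xi_av+\clT_aL_av=(Qx_a,Px_a(T))$, where
\[
\dot x_a=\clA_ax_a+BL_av,\qquad x_a(0)=Bv .
\]
By~\eqref{eq:uopt} and~\eqref{eq:adj},
\[
v\cdot w_a=\langle\Xi_av,\phi_a\rangle=\langle Qx_a,Qg\rangle_{Y_T}+\langle Px_a(T),Pg(T)\rangle_Z .
\]
As~$w_a=w_{a'}$ for all~$g$ and~$Q$ is injective, it follows that~$x_a=x_{a'}$. We test the two equations with functions supported in~$O_i\cap D_r(a)$, where~$a=a'$. This shows that~$L_a=L_{a'}$. Therefore~$E(t)=(S_a(t)-S_{a'}(t))B$ satisfies
\[
E(t)+\int_0^tE(t-s)L_a(s)\rmd s=0,\qquad0\le t\le T,
\]
and Gronwall's lemma gives~$E=0$. Thus~$y_a[u]=y_{a'}[u]$ for every input. By Lemma~\ref{L:ident} with~$\fkK=\{a,a'\}$, we have~$\iota_s(a)=\iota_s(a')$ for all~$s>0$. Lemma~\ref{L:eik} now gives~$a=a'$.
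\end{proof}

For two coefficients the constant takes a particularly simple form.
\begin{corollary}\label{C:two}
In the setting of Theorem~\ref{T:exact}, let~$\fkS=\{a_1,a_2\}$ with~$a_1\ne a_2$. Let~$\varrho=\inf\{\psi_{a_1}(x)\mid a_1(x)\ne a_2(x)\}$ be the distance from~$\Gamma$ to the set where the coefficients differ. Then
\[
\lim_{\eps\to0}|\log\eps|\,\clR_{\max}(\eps)=\frac{\varrho^2}{32}\,|u_{a_1}(0)-u_{a_2}(0)|^2 .
\]
If~$\varrho>0$ and~$Q$ is injective, the limit is positive for all targets outside a proper closed subspace.
\end{corollary}
\begin{proof}
Let~$\mu$ have weights~$p$ and~$1-p$. By Lemma~\ref{L:eik}, $V_\mu(r)=p(1-p)|w_{a_1}-w_{a_2}|^2$ for~$r\le\varrho$, and~$V_\mu(r)=0$ for~$r>\varrho$. Hence~$\fkC(\mu)=\frac18p(1-p)\varrho^2|w_{a_1}-w_{a_2}|^2$, which is largest for~$p=\frac12$. Now apply Theorems~\ref{T:exact} and~\ref{T:pos}.
\end{proof}

\subsection{Remarks}
When~$\fkC(\mu)>0$, an expected regret~$\delta$ requires, and is achieved with, a measurement accuracy~$\eps=\exp(-(\fkC(\mu)+o(1))/\delta)$. Halving the regret thus amounts to doubling the number of correct digits. By Corollary~\ref{C:two}, this happens already for two smooth coefficients.

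A fixed law~$u(t)=k(t,z(t))$ with continuous~$k$, such as the affine feedback of~\cite{GKR24}, produces for~$\nu=0$ a continuous input whose initial value is independent of~$\sigma$. If~$w_\sigma$ is not constant, \eqref{eq:quad} shows that its worst-case regret stays bounded away from zero as~$\eps\to0$. The feedbacks constructed here depend on~$\eps$ and use memory. Their last phase is in open loop, which is possible because our model has no disturbances in the dynamics.

Theorem~\ref{T:upper} applies to~\eqref{eq:pde} with any initial state, but Theorem~\ref{T:exact} is proved only for~$y_\circ=0$. A nonzero initial state can reveal the coefficient far from the actuators. For locally determined priors, for instance those carried by real-analytic coefficients, Theorem~\ref{T:exact} gives~$\clR_\mu(\eps)=o(1/|\log\eps|)$ and does not identify the rate.

\end{document}
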